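# The factor of two in real classical shadows: a matching lower bound for every large family of nearly orthogonal targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unitary classical shadows estimate the fidelity between an unknown $d$-dimensional state and a pure target with a variance that tends to $1$ when $d$ is large and the fidelity is small. Real classical shadows lower this to $1/2$ for real targets. We ask whether some other restriction on the targets could do better. We prove that it cannot, for any family of $M$ nearly orthogonal targets with $\ln M\gg\sqrt d\ln d$. There is then a state, of vanishing fidelity with every target, on which any unbiased protocol using adaptive single-copy measurements has per-copy variance at least $1/2-o(1)$ for $M^{1/2-o(1)}$ of the targets. We also prove an inverse theorem for such protocols: a uniform gain over unitary shadows at small fidelity forces every target to be partly real in one of $e^{O(\sqrt d\ln d)}$ bases. The size condition is optimal up to the factor $\ln d$. When $\ln M=o(\sqrt d)$, there are families for which, on every state, all but $\ln M$ targets have variance at most $1/4+o(1)$. Finally, for explicit quasi-polynomial families of stabilizer states, a real Clifford measurement replaces $1/2$ by an arbitrarily small constant, for all targets and states.

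## I. Introduction

In classical shadow tomography one measures copies of a state $\rho$ and only afterwards decides which properties to estimate [1]. The number of copies needed is governed by the variance of the estimators. It is therefore natural to give up some observables in exchange for a smaller variance on the rest.

West, Mele, Larocca and Cerezo [2] found an economical trade of this kind. Sampling real Clifford gates loses the imaginary observables, and typically halves the variance of the real ones. For the fidelity $F=\langle\varphi|\rho|\varphi\rangle$ with a real state $\varphi$ in dimension $d$, the formulas of Refs. [1, 2] give

$$
\mathrm{Var}_{\rm U}=\frac{d}{d+2}\,(1+2F)-F^2,\qquad 
\mathrm{Var}_{\rm O}=\frac{d+1}{d+4}\Big(\frac12+2F\Big)-F^2 . \tag{1}
$$

For large $d$ the two differ only in their value at $F=0$, which we call the *noise floor*. Ref. [2] also shows that tuning the reality $f\in[0,1]$ of the measurement basis interpolates this value as $1/(1+f)$. The authors relate their gain to the dimension of the space of visible observables, and suggest seeking further gains by making that space small.

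Here we ask how far this strategy can go for fidelities. We allow any family of nearly orthogonal targets, with or without symmetry. We also allow any adaptive single-copy measurement designed for that family, and any unbiased post-processing. Our main result is that once the number of targets satisfies $\ln M\gg\sqrt d\ln d$, the floor is at least $1/2-o(1)$ on some state. This condition is mild, since there are families of $e^{\Omega(d)}$ states with small constant overlaps. The bound has the form $1/(1+r)$, where $r$ measures how real the targets are in a basis produced by the proof. Reality is thus forced by an advantage over unitary shadows, although nothing in the hypotheses refers to it.

Two constructions complement the lower bound. The first shows that its conclusion can fail whenever $\ln M=o(\sqrt d)$. The second gives quasi-polynomially many stabilizer states whose fidelities are all estimated, from one real Clifford measurement, almost as well as if the target had been known in advance.

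Work since Ref. [2] has treated noisy real shadows [3] and shadows based on other groups and on symmetric spaces [4, 5]. Sharp bounds over all single-copy measurements are known for full state estimation [6, 7]. Chen, Gong and Zhou [8] characterize high-precision shadow tomography of a given list of observables, up to constant and logarithmic factors, by an optimization over Fisher information matrices. We also use Fisher information. The new step is to bound it, with the sharp constant, knowing only the number of targets and their overlaps.

Our tool is a structure theorem: any finite ensemble of unit vectors can be reweighted by a factor $e^{O(\sqrt d\ln d)}$ so that its fourth moments are close to Gaussian in trace norm, up to an error controlled by the purity of its average state. The closest earlier result known to us is due to Barak, Kothari and Steurer [9], who build on Refs. [10, 11]. They reweight at a similar cost to make a *second* moment close to rank one in Frobenius norm. Our use of an entropy potential and a Gaussian observation follows the measure decomposition methods of Refs. [12–14].

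## II. Background

Throughout, $d\ge2$, $\Pi_\varphi=|\varphi\rangle\langle\varphi|$, and $\|\cdot\|_p$ is the Schatten $p$-norm. A family $\mathcal F$ of $M$ unit vectors in $\mathbb C^d$ is *$\eta$-incoherent* if $|\langle\varphi|\varphi'\rangle|^2\le\eta<1$ for all distinct $\varphi,\varphi'\in\mathcal F$.

For such a family, the noise floor is the relevant quantity for nearly all targets. The Gram matrix of $j$ targets has norm at most $1+(j-1)\sqrt\eta$, and this bounds the sum of their fidelities with any state $\rho$. Hence, for $\eta>0$,

$$
\#\{\varphi\in\mathcal F:\langle\varphi|\rho|\varphi\rangle>2\sqrt\eta\}<1/\sqrt\eta . \tag{2}
$$

A *single-copy protocol* measures $S$ copies of $\rho$ one after another. Each POVM may depend on $\mathcal F$ and on earlier outcomes, but not on which target will be queried. For each $\varphi\in\mathcal F$ the protocol returns an estimate $\hat o_\varphi$, which is an arbitrary function of the measurement record. It is *unbiased* if $\mathbb E_\rho[\hat o_\varphi]=\langle\varphi|\rho|\varphi\rangle$ for every state $\rho$. We compare protocols through the per-copy variance

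$$
V_\varphi(\rho)=S\,\mathrm{Var}_\rho[\hat o_\varphi].
$$

For an average of $S$ independent shadows this is the single-shot variance.

Finally, for an orthonormal basis $\mathcal B=\{b_j\}$ we define

$$
r_{\mathcal B}(\varphi)=\Big|\sum_j\langle b_j|\varphi\rangle^2\Big|\in[0,1].
$$

This is $|\langle\varphi|\varphi^*\rangle|$ with conjugation taken in $\mathcal B$, so its square is the reality of a vector as defined in Ref. [2]. It equals one exactly when $\varphi$ is real in $\mathcal B$, up to a global phase.

## III. Results

We start with the lower bound. All proofs are in the Appendices.

**Proposition 1.** *There is an absolute constant $c_0$ with the following property. Let $\mathcal F$ be an $\eta$-incoherent family of $M\ge2$ states in $\mathbb C^d$, and suppose that*

$$
\delta:=c_0\Big(\eta+\frac{\sqrt d\,\ln(2d)}{\ln M}\Big)^{1/4}<1 .
$$

*Then there are a distribution $\nu$ on $\mathcal F$, with all probabilities at most $M^{-1/2}$, and a basis $\mathcal B$ for which the following hold. The state $\rho=\mathbb E_\nu\Pi_\varphi$ has fidelity at most $\eta+M^{-1/2}$ with every target. Every unbiased single-copy protocol satisfies*

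$$
\mathbb E_\nu V_\varphi(\rho)\ \ge\ \frac{1-\delta}{1+r}\ \ge\ \frac{1-\delta}{2},\qquad r:=\mathbb E_\nu\, r_{\mathcal B}(\varphi), \tag{3}
$$

*and has $V_\varphi(\rho)\ge\frac12-\delta$ for at least $\frac12\delta\sqrt M$ targets.*

The error $\delta$ vanishes when $\eta\to0$ and $\ln M/(\sqrt d\ln d)\to\infty$. If the targets are real, Eq. (1) shows that real shadows attain the bound in this limit. No further structure in such a family can lower their floor.

Equation (3) also says that beating unitary shadows requires $r>0$. Applying this observation repeatedly gives a statement about every target.

**Corollary 2.** *For each $\varepsilon\in(0,1)$ there are $\eta,L>0$, independent of $d$, such that the following holds for all $r_0\in[0,1]$. Suppose an $\eta$-incoherent family admits an unbiased single-copy protocol with*

$$
V_\varphi(\rho)\le\frac1{1+r_0}\quad\text{whenever }\langle\varphi|\rho|\varphi\rangle\le2\eta .
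$$

*Then there is a list of at most $(2d)^{L\sqrt d}$ bases such that every target has $r_{\mathcal B}(\varphi)\ge r_0-\varepsilon$ for some $\mathcal B$ on the list.*

In particular, a family that nearly attains the factor of two consists of nearly real states in the listed bases. This is a strong constraint: by concentration of measure, the states with $r_{\mathcal B}$ above a fixed positive constant occupy only an $e^{-\Omega(d)}$ fraction of the sphere.

The assumptions of unbiasedness and of rank-one observables can both be relaxed.

**Corollary 3.** *Let $\nu,\rho,r,\delta$ be as in Proposition 1.*

*(a) For any neighbourhood $\mathcal N$ of $\rho$ in state space, and any sequence of possibly biased single-copy protocols,*

$$
\liminf_{S\to\infty}\ S\sup_{\sigma\in\mathcal N}\mathbb E_\nu\mathbb E_\sigma\big[(\hat o_\varphi-\langle\varphi|\sigma|\varphi\rangle)^2\big]\ge\frac{1-\delta}{1+r}.
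$$

*(b) Let $\{A_\varphi\}_{\varphi\in\mathcal F}$ be observables with $\langle\varphi|A_\varphi|\varphi\rangle=1$ and $\|A_\varphi\|_2\le b\le\delta^{-1/2}$. Any single-copy protocol estimating them without bias has $\nu$-averaged per-copy variance at least $(1-b\sqrt\delta)^2/(1+r)$ on $\rho$.*

We next explain where the number two comes from. A measurement outcome $\psi$ is informative about the targets to the extent that $|z|^2$ fluctuates as $\varphi$ varies, where $z=\langle\psi|\varphi\rangle$. A centred complex Gaussian variable satisfies

$$
\mathrm{Var}\,|z|^2=(\mathbb E|z|^2)^2+|\mathbb Ez^2|^2\le2\,(\mathbb E|z|^2)^2,
$$

with equality when $z$ is real up to a fixed phase. An arbitrary family need not have Gaussian overlaps. The next result supplies a substitute. We write $\mathbb S$ for the swap of two tensor factors.

**Proposition 4.** *Let $\mu$ be a finitely supported distribution on the unit sphere of $\mathbb R^m$, with $m\geq 2$, and let $\Lambda\ge\sqrt m$. There is a distribution $\nu\le m^\Lambda\mu$ such that, with $\Sigma=\mathbb E_\nu xx^{\mathsf T}$,*

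$$
\Big\|\mathbb E_\nu(xx^{\mathsf T})^{\otimes2}-(\mathbb 1+\mathbb S)\Sigma^{\otimes2}\Big\|_1\le40\Big(\mathrm{Tr}\,\Sigma^2+\frac{2\sqrt m}{\Lambda}\Big)^{1/4}. \tag{4}
$$

The subtracted operator consists of two of the three Wick pairings of a Gaussian vector. The third has trace norm $\mathrm{Tr}\,\Sigma^2$. For a large incoherent family, $\nu$ is still spread over many vectors, so this purity is small.

The scale $\sqrt d$ is not an artefact of the proof. Running real shadows independently on several blocks of qubits gives the following.

**Proposition 5.** *Let $d=2^n$, let $k$ divide $n$, and let $0<\beta<1$. There is a $\beta^{2k}$-incoherent family of $\lfloor\exp(\beta^2d^{1/k}/4)\rfloor$ real states, with an unbiased nonadaptive real Clifford protocol, such that for every state $\rho$*

$$
V_\varphi(\rho)\le2^{-k}+2k\,(5/2)^k\beta
$$

*for all but fewer than $1/\beta$ targets.*

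Take $k=2$, and let $M\to\infty$ with $\ln M=o(\sqrt d)$. We can choose $\beta\to0$ so that $\beta\ge1/\ln M$ and the family has at least $M$ members, and then keep $M$ of them. On every state, all but $\ln M$ targets have variance at most $1/4+o(1)$. Proposition 1, by contrast, produces $M^{1/2-o(1)}$ targets with variance at least $1/2-o(1)$. The threshold for that conclusion therefore lies between $\ln M\sim\sqrt d$ and $\ln M\sim\sqrt d\ln d$.

For much smaller families the exceptional targets can be removed altogether.

**Proposition 6.** *Let $q\ge2$ be a power of two, let $t\ge3$ be odd, and let $d=q^t$. There is an explicit $q^{-2}$-incoherent family of $d^{(t+1)/2}$ real stabilizer states, with an unbiased nonadaptive protocol using only $Z$, controlled-$Z$ and Hadamard gates, such that for every target and every state*

$$
V_\varphi(\rho)\le(1-F)\Big(F+\frac1{q-1}\Big),\qquad F=\langle\varphi|\rho|\varphi\rangle . \tag{5}
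$$

For fixed $q$ the family has $d^{\Theta(\log d)}$ members. Already $q=4$ gives a floor of at most $1/3$. As $q$ grows, Eq. (5) approaches $F(1-F)$, the variance obtained by measuring the single projector $\Pi_\varphi$ directly.

## IV. Discussion

For large incoherent families and single-copy measurements, the noise floor of Ref. [2] is the lowest possible. Any uniform improvement on the unitary floor also implies the kind of structure which that work exploits. These conclusions concern the regime of small fidelity. They are asymptotic, since our constants are large and unoptimized, and they do not cover joint measurements of several copies.

Two gaps remain. The first is the factor $\ln d$ between Propositions 1 and 5. The second concerns guarantees with no exceptional targets. For nearly orthogonal families, Proposition 6 achieves such a guarantee below $1/2$ at quasi-polynomial size, while Proposition 1 excludes it only when $\ln M\gg\sqrt d\ln d$. We do not know where in this range it becomes impossible.

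## Appendix A: Preliminaries

We write $|x|$ for the Euclidean norm, $H$ for the von Neumann entropy, $D$ for the classical or quantum relative entropy, and $I$ for the mutual information. Logarithms are natural.

For density matrices, monotonicity of the Petz–Rényi divergences in their order gives

$$
D(\sigma\|\Sigma)\ge-2\ln\mathrm{Tr}\big[\sqrt\sigma\sqrt\Sigma\big]\ge\big\|\sqrt\sigma-\sqrt\Sigma\big\|_2^2 . \tag{A1}
$$

The Powers–Størmer inequality [15] states that positive semidefinite operators satisfy

$$
\big\|\sqrt A-\sqrt B\big\|_2^2\le\|A-B\|_1 . \tag{A2}
$$

The Takagi factorization [16] writes any complex symmetric matrix as $\sum_js_jb_jb_j^{\mathsf T}$, with $s_j\ge0$ and $\{b_j\}$ an orthonormal basis.

We use one result of Ref. [2], its Proposition 2. For a real symmetric $A$ with traceless part $A_0$, global real Clifford shadows give an unbiased estimator with variance

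$$
\frac{d+2}{2d+8}\Big(\mathrm{Tr}[A_0^2]+4\,\mathrm{Tr}[\rho A_0^2]\Big)-\mathrm{Tr}[\rho A_0]^2 .
$$

Substituting $A=\Pi_\varphi$ gives the second formula in Eq. (1).

In the lower bounds we may assume that each POVM has rank-one elements $|\psi_w\rangle\langle\psi_w|$, with $\psi_w$ unnormalized. Indeed, a protocol can refine its measurements and ignore the extra information. Its internal randomness is included in the outcomes. For continuous outcomes, sums are read as integrals.

## Appendix B: Proofs of the lower bounds

We first prove Proposition 4. For a distribution $\omega$ on the support of $\mu$, put $\Sigma_\omega=\mathbb E_\omega xx^{\mathsf T}$ and

$$
G(\omega)=D(\omega\|\mu)+\Lambda H(\Sigma_\omega).
$$

This function is continuous on a simplex. Let $\nu$ be a minimizer, and let $\Sigma=\Sigma_\nu$. The first lemma says that a small amount of information about $x\sim\nu$ barely changes its second moment. It is a matrix analogue of entropic independence [17].

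**Lemma 7.** *The minimizer has the following properties.*

*(a) $\nu\le m^\Lambda\mu$.*

*(b) Let $x\sim\nu$, let $Y$ be jointly distributed with $x$, and let $x'\sim\nu$ be independent of both. If $W=W(Y)$ is a real symmetric matrix with finite second moments, then*

$$
\big|\mathbb E\,x^{\mathsf T}Wx-\mathbb E\,x'^{\mathsf T}Wx'\big|\le\sqrt{\frac{I(x:Y)}{\Lambda}}\Big(\sqrt{\mathbb E|Wx|^2}+\sqrt{\mathbb E|Wx'|^2}\Big).
$$

*(c) Every real matrix $B$ satisfies $\mathrm{Var}_\nu[x^{\mathsf T}Bx]\le\Lambda^{-1}\mathrm{Tr}[\Sigma(BB^{\mathsf T}+B^{\mathsf T}B)]$.*

*Proof.* (a) Among distributions with the same support as $\nu$, the range of $\Sigma_\omega$ is constant and $G$ is differentiable. Stationarity says that

$$
\ln\frac{\nu(x)}{\mu(x)}-\Lambda\,x^{\mathsf T}(\ln\Sigma)x
$$

is constant on this support. Averaging over $\nu$ identifies the constant as $G(\nu)\le G(\mu)\le\Lambda\ln m$. The claim follows because $\ln\Sigma\le0$ on the range of $\Sigma$.

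(b) Let $\nu_Y$ be the conditional law of $x$ given $Y$, with second moment $\Sigma_Y$. We have

$$
\mathbb E D(\nu_Y\|\mu)=D(\nu\|\mu)+I(x:Y),\qquad H(\Sigma)-\mathbb EH(\Sigma_Y)=\mathbb ED(\Sigma_Y\|\Sigma).
$$

Thus $G(\nu)\le\mathbb EG(\nu_Y)$ and Eq. (A1) give

$$
\mathbb E\big\|\sqrt{\Sigma_Y}-\sqrt\Sigma\big\|_2^2\le I(x:Y)/\Lambda .
$$

The difference to be bounded is $\mathbb E\,\mathrm{Tr}[W(\Sigma_Y-\Sigma)]$. Insert

$$
\Sigma_Y-\Sigma=\big(\sqrt{\Sigma_Y}-\sqrt\Sigma\big)\sqrt{\Sigma_Y}+\sqrt\Sigma\,\big(\sqrt{\Sigma_Y}-\sqrt\Sigma\big)
$$

and apply Cauchy–Schwarz. The result follows from $\mathbb E\,\mathrm{Tr}[W^2\Sigma_Y]=\mathbb E|Wx|^2$ and $\mathbb E\,\mathrm{Tr}[W^2\Sigma]=\mathbb E|Wx'|^2$.

(c) Put $B_s=(B+B^{\mathsf T})/2$ and $h(x)=x^{\mathsf T}B_sx-\mathrm{Tr}[\Sigma B_s]$. For small $\theta>0$, let $Y=\pm1$ with conditional probabilities $(1\pm\theta h(x))/2$. Then $I(x:Y)=\theta^2\mathbb Eh^2/2+O(\theta^4)$. Part (b), with $W=YB_s$, gives

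$$
\theta\,\mathbb Eh^2\le2\sqrt{I(x:Y)\,\mathrm{Tr}[\Sigma B_s^2]/\Lambda}.
$$

Letting $\theta\to0$ yields $\mathbb Eh^2\le2\,\mathrm{Tr}[\Sigma B_s^2]/\Lambda$. Finally, $2B_s^2\le BB^{\mathsf T}+B^{\mathsf T}B$. ∎

We now show that a non-Gaussian fourth moment would let a noisy observation of $x$ change its second moment by more than Lemma 7 allows.

**Proof of Proposition 4.** Set

$$
\tau=\mathbb E_\nu(xx^{\mathsf T})^{\otimes2},\qquad\Gamma=(\mathbb 1+\mathbb S)\Sigma^{\otimes2},\qquad\xi=\big(\mathrm{Tr}\,\Sigma^2+2\sqrt m/\Lambda\big)^{1/2}.
$$

The bound $\nu\le m^\Lambda\mu$ is Lemma 7(a). Since $\|\tau-\Gamma\|_1\le3$, we may assume that $\xi\le1/2$.

*Step 1: removing the large eigenvalues.* Let $P$ be the spectral projector of $\Sigma$ onto eigenvalues at most $m^{-1/2}$. Its complement $P^\perp$ has rank at most $\sqrt m$. Put $w=\mathrm{Tr}[\Sigma P^\perp]$. Apply Lemma 7(c) to $B=e_ie_j^{\mathsf T}$, and sum over all pairs from an orthonormal basis of the range of $P^\perp$. This gives

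$$
w^2-\mathrm{Tr}\,\Sigma^2\le\mathbb E|P^\perp x|^4-\mathrm{Tr}[(P^\perp\Sigma)^2]\le2\sqrt m/\Lambda ,
$$

so $w\le\xi$.

Both $\tau$ and $\Gamma$ are supported on the symmetric subspace. Hence $\|\tau-\Gamma\|_1=\mathrm{Tr}[N_0(\tau-\Gamma)]$ for a real symmetric contraction $N_0$ with $N_0\mathbb S=\mathbb SN_0=N_0$. Define

$$
N=P^{\otimes2}N_0P^{\otimes2},\qquad\kappa=\mathrm{Tr}[N\Sigma^{\otimes2}].
$$

Then $N\mathbb S=N$, $|\kappa|\le1$ and $\mathrm{Tr}[N\Gamma]=2\kappa$. Since $\mathbb E|(\mathbb 1-P^{\otimes2})x^{\otimes2}|^2\le2w$, we have $|\mathrm{Tr}[(N_0-N)\tau]|\le2\sqrt{2w}$. Since $\Gamma$ commutes with $P^{\otimes2}$ and $0\le\Gamma\le2\Sigma^{\otimes2}$, we have $|\mathrm{Tr}[(N_0-N)\Gamma]|\le4w$. Therefore

$$
\|\tau-\Gamma\|_1\le\big|\mathrm{Tr}[N\tau]-2\kappa\big|+2\sqrt{2\xi}+4\xi . \tag{B1}
$$

*Step 2: removing the exchange term.* Let $K=\mathrm{Tr}_2[N(\mathbb 1\otimes\Sigma)]$ and $\hat P=P/(1-w)$. The matrix $K$ is a symmetric contraction with $K=PKP$ and $\mathrm{Tr}[K\Sigma]=\kappa$. Also $\mathrm{Tr}[\hat P\Sigma]=1$ and $\|\hat P\|_\infty\le2$. Define

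$$
T=N-\big(K\otimes\hat P+\hat P\otimes K-\kappa\,\hat P\otimes\hat P\big)\mathbb S .
$$

This operator is symmetric, is supported on the range of $P^{\otimes2}$, and has $\|T\|_\infty\le9$.

For vectors $z,x$, introduce the $m\times m$ matrix

$$
J(z,x)=(\mathbb 1\otimes x^{\mathsf T})\,T\,(z\otimes\mathbb 1).
$$

Because $N\mathbb S=N$, the contribution of $N$ to $J(x,x)$ has mean $K$. A term $(A\otimes B)\mathbb S$ contributes $(x^{\mathsf T}Bx)A$. Consequently

$$
\mathbb EJ(x,x)=K-(K+\kappa\hat P-\kappa\hat P)=0 .
$$

The $(i,l)$ entry of $J(x,x)$ is $x^{\mathsf T}B^{il}x$, where $B^{il}_{jk}=\langle ik|T|jl\rangle$. These matrices satisfy

$$
\sum_{i,l}B^{il}(B^{il})^{\mathsf T}=\mathrm{Tr}_2[T^2],\qquad\sum_{i,l}(B^{il})^{\mathsf T}B^{il}=\mathrm{Tr}_1[T^2],
$$

and both partial traces are at most $81m\,\mathbb 1$. Applying Lemma 7(c) to each entry, which has mean zero, gives

$$
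\mathbb E\|J(x,x)\|_2^2\le162\,m/\Lambda\le162\sqrt m . \tag{B2}
$$

For an independent copy $x'$ we instead use $P\Sigma P\le m^{-1/2}\mathbb 1$:

$$
\mathbb E\|J(x',x)\|_2^2=\mathrm{Tr}\big[(\mathbb 1\otimes\Sigma)\,T\,(\Sigma\otimes\mathbb 1)\,T\big]\le m^{-1/2}\,\mathrm{Tr}\big[(\Sigma\otimes\mathbb 1)T^2\big]\le81\sqrt m . \tag{B3}
$$

*Step 3: a Gaussian observation.* Let $Y=m^{1/4}x+g$, where $g$ is an independent standard Gaussian vector in $\mathbb R^m$. Comparing the conditional law of $Y$ with the law of $g$ gives $I(x:Y)\le\sqrt m/2$.

Write $T[u,v]=(\mathbb 1\otimes u^{\mathsf T})T(\mathbb 1\otimes v)$, and take the symmetric matrix $W=T[Y,Y]-\mathrm{Tr}_2T$. For $z\in\{x,x'\}$,

$$
Wz=\sqrt m\,T[x,x]z+m^{1/4}\big(T[g,x]z+J(z,x)g\big)+\sum_{k,l}(g_kg_l-\delta_{kl})\,T[e_k,e_l]z ,
$$

where $\{e_k\}$ is now the standard basis. The three terms are orthogonal when averaged over $g$, and the last two have mean zero. We bound their mean squared norms in turn.

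- The first is at most $81m$.
- We have $\mathbb E_g|T[g,x]z|^2=|T(z\otimes x)|^2\le81$. With Eqs. (B2) and (B3), the second is at most $2\sqrt m\,(81+162\sqrt m)\le486m$.
- By Wick's formula, the third is at most $2\sum_{k,l}|T[e_k,e_l]z|^2=2\sum_l|T(z\otimes e_l)|^2\le162m$.

Hence $\mathbb E|Wz|^2\le729m$ for both choices of $z$. Moreover,

$$
\mathbb E\,x^{\mathsf T}Wx=\sqrt m\,\mathrm{Tr}[T\tau],\qquad\mathbb E\,x'^{\mathsf T}Wx'=\sqrt m\,\mathrm{Tr}[T\Sigma^{\otimes2}].
$$

Lemma 7(b) now gives

$$
\big|\mathrm{Tr}[T\tau]-\mathrm{Tr}[T\Sigma^{\otimes2}]\big|\le54\sqrt{\frac{\sqrt m}{2\Lambda}}\le27\xi . \tag{B4}
$$

*Step 4: returning to $N$.* The variable $s=x^{\mathsf T}\hat Px$ lies in $[0,2]$ and has mean one. Since $s-1=(w-|P^\perp x|^2)/(1-w)$, it satisfies $\mathbb E(s-1)^2\le\mathbb E|s-1|\le4w$. From

$$
\mathrm{Tr}[T\tau]=\mathrm{Tr}[N\tau]-\mathbb E\big[2s\,x^{\mathsf T}Kx-\kappa s^2\big]
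$$

we obtain $|\mathrm{Tr}[T\tau]-\mathrm{Tr}[N\tau]+\kappa|\le12w\le12\xi$. Similarly,

$$
\big|\mathrm{Tr}[T\Sigma^{\otimes2}]-\kappa\big|=\big|2\,\mathrm{Tr}[K\Sigma\hat P\Sigma]-\kappa\,\mathrm{Tr}[(\hat P\Sigma)^2]\big|\le8\,\mathrm{Tr}\,\Sigma^2\le4\xi .
$$

Together with Eq. (B4), these imply $|\mathrm{Tr}[N\tau]-2\kappa|\le43\xi$. Equation (B1) then gives

$$
\|\tau-\Gamma\|_1\le47\xi+2\sqrt{2\xi}\le40\sqrt\xi ,
$$

which is Eq. (4). ∎

Closeness in trace norm does not by itself bound the Fisher information in the directions $\Pi_\varphi-\rho$. The next lemma adjusts these directions so that the Gaussian bound holds exactly, for all measurements at once.

**Lemma 8.** *There is an absolute constant $c_1\ge1$ with the following property. Let $\mathcal F$ be an $\eta$-incoherent family of $M$ states in $\mathbb C^d$, let $\Lambda\ge\sqrt{2d}$, and put*

$$
p=(2d)^\Lambda/M,\qquad\gamma=c_1\big(\eta+p+\sqrt d/\Lambda\big)^{1/4}.
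$$

*There are a distribution $\nu$ on $\mathcal F$ with probabilities at most $p$ and average state $\rho$, a basis $\mathcal B$, and traceless Hermitian operators $\Delta_\varphi$ supported on the range of $\rho$, such that:*

*(i) $\langle\varphi|\rho|\varphi\rangle\le\eta+p$ for all $\varphi\in\mathcal F$;*

*(ii) $\mathbb E_\nu\langle\varphi|\Delta_\varphi|\varphi\rangle\ge1-\gamma$ and $\mathbb E_\nu\|\Delta_\varphi-\Pi_\varphi\|_2^2\le\gamma$;*

*(iii) for every rank-one POVM, omitting outcomes of probability zero under $\rho$,*

$$
\mathbb E_\nu\sum_w\frac{\langle\psi_w|\Delta_\varphi|\psi_w\rangle^2}{\langle\psi_w|\rho|\psi_w\rangle}\le1+\mathbb E_\nu r_{\mathcal B}(\varphi).
$$

*Proof.* Identify $\varphi$ with $x=(\mathrm{Re}\,\varphi,\mathrm{Im}\,\varphi)\in\mathbb R^{2d}$, so that $\varphi=Rx$ for $R=(\mathbb 1,\ i\mathbb 1)$. Apply Proposition 4 to the uniform distribution on these vectors. The resulting $\nu$ has probabilities at most $p$, which gives (i). It also gives

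$$
\mathrm{Tr}\,\Sigma^2=\mathbb E(\mathrm{Re}\langle\varphi|\varphi'\rangle)^2\le\mathrm{Tr}\,\rho^2\le\min\{1,\eta+p\}.
$$

Regard $\tau$ and $\Gamma$ as operators on real symmetric matrices, so that $\Gamma(X)=2\Sigma X\Sigma$. The map $\mathcal L(X)=RXR^\dagger$ takes values in the real Hilbert space of Hermitian matrices. It has norm at most $2$ with respect to the Hilbert–Schmidt inner product, and it sends $xx^{\mathsf T}$ to $\Pi_\varphi$. Set

$$
\tau'=\mathcal L\tau\mathcal L^*=\mathbb E_\nu|\Pi_\varphi\rangle\!\rangle\langle\!\langle\Pi_\varphi|,\qquad\Gamma'=\mathcal L\Gamma\mathcal L^* .
$$

Then $\mathrm{Tr}\,\tau'=1$, and $\gamma_0:=\|\tau'-\Gamma'\|_1$ is at most four times the right side of Eq. (4).

Using the pseudo-inverse, define the Hermitian matrices

$$
Z_\varphi=\Gamma'^{1/2}\tau'^{-1/2}(\Pi_\varphi),\qquad\Delta_\varphi=Z_\varphi-\mathrm{Tr}[Z_\varphi]\,\rho .
$$

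Each $Z_\varphi$ equals $RXR^\dagger$ for some $X$ supported on the range of $\Sigma$. It is therefore supported on the range of $\rho=R\Sigma R^\dagger$. If $\mathcal P$ projects onto the range of $\tau'$, then

$$
\mathbb E_\nu|Z_\varphi\rangle\!\rangle\langle\!\langle Z_\varphi|=\Gamma'^{1/2}\mathcal P\,\Gamma'^{1/2}\le\Gamma' . \tag{B5}
$$

By Eq. (A2) and $\mathrm{Tr}\,\Gamma'\ge1-\gamma_0$, we also have

$$
\mathbb E_\nu\|Z_\varphi-\Pi_\varphi\|_2^2=\big\|(\Gamma'^{1/2}-\tau'^{1/2})\mathcal P\big\|_2^2\le\gamma_0,
$$

$$
\mathbb E_\nu\langle\varphi|Z_\varphi|\varphi\rangle=\mathrm{Tr}\big[\Gamma'^{1/2}\tau'^{1/2}\big]\ge1-\gamma_0 .
$$

To evaluate Eq. (B5), put $C=R\Sigma R^{\mathsf T}=\mathbb E_\nu\varphi\varphi^{\mathsf T}$. For Hermitian $E$ we have $\mathcal L^*(E)=(R^\dagger ER+R^{\mathsf T}\bar E\bar R)/2$, and hence

$$
\mathbb E_\nu\mathrm{Tr}[EZ_\varphi]^2\le2\,\mathrm{Tr}\big[(\mathcal L^*(E)\Sigma)^2\big]=\mathrm{Tr}[E\rho E\rho]+\mathrm{Tr}[EC\bar E\bar C]. \tag{B6}
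$$

Taking $E=\mathbb 1$, for which $\mathcal L^*(E)=\mathbb 1$, gives $\mathbb E_\nu\mathrm{Tr}[Z_\varphi]^2\le2\,\mathrm{Tr}\,\Sigma^2$. It follows that

$$
\mathbb E_\nu\langle\varphi|\Delta_\varphi|\varphi\rangle\ge1-\gamma_0-\sqrt{2\,\mathrm{Tr}\,\Sigma^2},\qquad\mathbb E_\nu\|\Delta_\varphi-\Pi_\varphi\|_2^2\le2\gamma_0+4\,\mathrm{Tr}\,\Sigma^2 .
$$

This proves (ii) for a large enough $c_1$.

For (iii), expanding the square gives

$$
\sum_w\frac{\langle\psi_w|\Delta_\varphi|\psi_w\rangle^2}{\langle\psi_w|\rho|\psi_w\rangle}=\sum_w\frac{\langle\psi_w|Z_\varphi|\psi_w\rangle^2}{\langle\psi_w|\rho|\psi_w\rangle}-\mathrm{Tr}[Z_\varphi]^2 .
$$

By Eq. (B6) with $E=|\psi_w\rangle\langle\psi_w|$, the $\nu$-average is at most $1+f$, where

$$
f=\sum_w\frac{|\psi_w^\dagger C\bar\psi_w|^2}{\langle\psi_w|\rho|\psi_w\rangle}. \tag{B7}
$$

Note that $|\psi^\dagger C\bar\psi|=|\mathbb E_\nu\langle\psi|\varphi\rangle^2|\le\langle\psi|\rho|\psi\rangle$. Take $\mathcal B=\{b_j\}$ from a Takagi factorization $C=\sum_js_jb_jb_j^{\mathsf T}$. Then

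$$
f\le\sum_w|\psi_w^\dagger C\bar\psi_w|\le\sum_{w,j}s_j|\langle\psi_w|b_j\rangle|^2\le\sum_js_j=\mathbb E_\nu\sum_j\langle b_j|\varphi\rangle^2\le\mathbb E_\nu r_{\mathcal B}(\varphi).\qquad∎
$$

When $C=\rho=\mathbb 1/d$ and the POVM is that of orthogonal shadows in a basis of reality $\alpha$, Eq. (B7) gives $f=\alpha/d$. This is exactly the parameter $f$ of Ref. [2].

**Lemma 9.** *In the setting of Lemma 8, put $a_\varphi=\langle\varphi|\Delta_\varphi|\varphi\rangle$ and $r=\mathbb E_\nu r_{\mathcal B}(\varphi)$. For every unbiased single-copy protocol there are numbers $I_\varphi\ge0$ with $\mathbb E_\nu I_\varphi\le1+r$, such that $a_\varphi^2\le V_\varphi(\rho)I_\varphi$ whenever $V_\varphi(\rho)$ is finite. In particular, if $\gamma\le1$, then*

$$
\mathbb E_\nu V_\varphi(\rho)\ge\frac{(1-\gamma)^2}{1+r}. \tag{B8}
$$

*Proof.* This is the Cramér–Rao argument. For small $|\theta|$, the operator $\rho+\theta\Delta_\varphi$ is a state with the same range as $\rho$. A record $\psi_1,\dots,\psi_S$ has likelihood ratio $\prod_j(1+\theta s_{\varphi,j})$ with respect to $\rho$, where

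$$
s_{\varphi,j}=\frac{\langle\psi_j|\Delta_\varphi|\psi_j\rangle}{\langle\psi_j|\rho|\psi_j\rangle}
$$

is bounded. Put $s_\varphi=\sum_js_{\varphi,j}$ and $I_\varphi=\mathbb E_\rho[s_\varphi^2]/S$.

Because $\Delta_\varphi$ is traceless, each $s_{\varphi,j}$ has mean zero given the earlier outcomes. These terms are therefore orthogonal. Neither the POVMs nor the law of the record under $\rho$ depend on $\varphi$. Applying Lemma 8(iii) at each step thus gives $\mathbb E_\nu I_\varphi\le1+r$.

Differentiating the unbiasedness condition at $\theta=0$ gives $\mathbb E_\rho[\hat o_\varphi s_\varphi]=a_\varphi$. Since $s_\varphi$ has mean zero, Cauchy–Schwarz gives $a_\varphi^2\le V_\varphi(\rho)I_\varphi$. A second application of Cauchy–Schwarz, over $\nu$, and Lemma 8(ii) yield Eq. (B8). ∎

**Proof of Proposition 1.** Take $c_0=8c_1$ and $\Lambda=\ln M/(2\ln(2d))$. The hypothesis $\delta<1$ ensures that $\Lambda\ge\sqrt{2d}$. In Lemma 8 we then have $p=M^{-1/2}\le2/\ln M$, and consequently $\gamma\le\delta/4$. The fidelity bound is Lemma 8(i), and Eq. (3) follows from Eq. (B8).

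For the last claim we may assume that $\delta<1/2$. Let $\mathcal G$ be the set of targets with $V_\varphi(\rho)<\frac12-\delta$. Lemma 9 gives $\mathbb E_\nu[a_\varphi^2\mathbf 1_{\mathcal G}]\le1-2\delta$. Lemma 8(ii) gives $\mathbb E_\nu a_\varphi^2\ge1-2\gamma$ and $\mathbb E_\nu(a_\varphi-1)^2\le\gamma$. Using $a^2\le2+2(a-1)^2$, we find

$$
2\delta-2\gamma\le\mathbb E_\nu[a_\varphi^2\mathbf 1_{\mathcal G^c}]\le2\nu(\mathcal G^c)+2\gamma .
$$

Thus $\nu(\mathcal G^c)\ge\delta/2$. Every probability is at most $M^{-1/2}$, so $|\mathcal G^c|\ge\frac12\delta\sqrt M$. ∎

**Proof of Corollary 2.** We may assume that $r_0>\varepsilon$. Choose $\eta\le1/4$ and $L_0\ge2$ so that $c_1(2\eta+1/L_0)^{1/4}\le\varepsilon/8$, and put $\Lambda=L_0\sqrt d$.

Let $\mathcal F'$ be any subfamily with at least $(2d)^\Lambda/\eta$ members. Lemma 8 applies to it with $p\le\eta$ and $\gamma\le\varepsilon/8$. The resulting state has fidelity at most $2\eta$ with all of $\mathcal F'$. The hypothesis and Eq. (B8) therefore give $1+r\ge(1-\gamma)^2(1+r_0)$, so that $r\ge r_0-\varepsilon/2$.

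Since $r_{\mathcal B}\le1$, the targets with $r_{\mathcal B}\ge r_0-\varepsilon$ have $\nu$-measure at least $\varepsilon/2$. They thus form at least a fraction $(\varepsilon/2)(2d)^{-\Lambda}$ of $\mathcal F'$. Starting from $\mathcal F'=\mathcal F$, add $\mathcal B$ to the list, remove these targets, and repeat.

Distinct targets are at Euclidean distance at least one, so a volume comparison gives $M\le3^{2d}$. After at most $1+(4d\ln3/\varepsilon)(2d)^\Lambda$ rounds, fewer than $(2d)^\Lambda/\eta$ targets remain. For each of these, add a basis that contains it. The list has length at most $(2d)^{L\sqrt d}$, with $L$ depending only on $\varepsilon$. ∎

**Proof of Corollary 3.** (a) We use the van Trees argument [18]. Fix $\epsilon\in(0,1)$, and work in the affine space of unit-trace Hermitian operators on the range of $\rho$. Choose a probability density $\pi=u^2$, with $u$ smooth and compactly supported in $\{\sigma\in\mathcal N:\sigma>(1-\epsilon)\rho\}$.

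Let $\partial_\varphi$ be the derivative along $\Delta_\varphi$. Let $s_\varphi(\sigma)$ be the score from Lemma 9, with $\sigma$ in the denominators. Draw $\sigma\sim\pi$ and $\varphi\sim\nu$ independently, and run the protocol on $\sigma$. We may assume that the mean squared error is finite. Integration by parts in $\sigma$ gives

$$
\mathbb E\Big[\big(\hat o_\varphi-\langle\varphi|\sigma|\varphi\rangle\big)\big(s_\varphi(\sigma)+\partial_\varphi\ln\pi(\sigma)\big)\Big]=\mathbb E_\nu a_\varphi\ge1-\gamma .
$$

The score has mean zero given $\sigma$ and $\varphi$. By the argument of Lemma 9 and $\sigma\ge(1-\epsilon)\rho$, the second factor therefore has mean square at most

$$
\frac{S(1+r)}{1-\epsilon}+4\,\mathbb E_\nu\!\int(\partial_\varphi u)^2 .
$$

The last term does not depend on $S$. Apply Cauchy–Schwarz, let $S\to\infty$, and then let $\epsilon\to0$. The claim follows from $(1-\gamma)^2\ge1-\delta$.

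(b) The proof of Lemma 9 applies with $a_\varphi=\mathrm{Tr}[A_\varphi\Delta_\varphi]$. By Lemma 8(ii), $\mathbb E_\nu a_\varphi\ge1-b\sqrt\gamma\ge1-b\sqrt\delta$. ∎

## Appendix C: On families below the threshold

**Proof of Proposition 5.** Put $m=d^{1/k}$ and $M=\lfloor e^{\beta^2m/4}\rfloor$. Draw $u_1,\dots,u_M$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Hoeffding's inequality gives $\Pr[|\langle u_i|u_j\rangle|>\beta]\le2e^{-\beta^2m/2}$ for $i\ne j$. Since $M(M-1)e^{-\beta^2m/2}<1$, some choice has all these overlaps at most $\beta$. We take the targets $\varphi_i=u_i^{\otimes k}$.

Run independent global real shadows on the $k$ blocks, and multiply the $k$ estimators of $\Pi_{u_i}$. The first and second moment operators of this product are the tensor products of those of the blocks. The estimator is therefore unbiased, on entangled states as well. By Eq. (1), its second moment is at most

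$$
\mathrm{Tr}\Big[\rho\,\big(\tfrac12\mathbb 1+2\Pi_{u_i}\big)^{\otimes k}\Big]\le2^{-k}+k\,(5/2)^k\,\langle u_i|\bar\rho|u_i\rangle ,
$$

where $\bar\rho$ is the average of the $k$ block marginals of $\rho$. The inequality holds on each joint eigenspace of the $k$ commuting projectors. By Eq. (2), fewer than $1/\beta$ indices have $\langle u_i|\bar\rho|u_i\rangle>2\beta$. ∎

The last construction uses alternating forms over a finite field, as in Ref. [19]. It estimates the fidelity through a stabilizer test, as in Refs. [20, 21], except that the measurement is chosen before the target is known. Circuits of this shape were used for shadows in Ref. [22]. The key point is that an alternating form in odd dimension is always degenerate. Every measurement basis will therefore share at least $q-1$ nontrivial stabilizers, up to sign, with every target.

**Proof of Proposition 6.** Identify the computational basis labels $\mathbb F_2$-linearly with $\mathbb F_q^t$, and let $\mathrm{tr}:\mathbb F_q\to\mathbb F_2$ be the field trace. For each quadratic form $Q(x)=\sum_{i\le j}c_{ij}x_ix_j$ over $\mathbb F_q$, define

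$$
|Q\rangle=d^{-1/2}\sum_{x}(-1)^{\mathrm{tr}\,Q(x)}|x\rangle .
$$

There are $q^{t(t+1)/2}=d^{(t+1)/2}$ such forms. Each $\mathrm{tr}\,Q$ is a Boolean polynomial of degree at most two. Hence $|Q\rangle$ is prepared by Hadamard, $Z$ and controlled-$Z$ gates.

The polar form $B_Q(x,u)=Q(x+u)+Q(x)+Q(u)$ is alternating and $\mathbb F_q$-bilinear. Let $\mathcal R_Q=\{u:B_Q(\cdot,u)=0\}$ be its radical. Alternating forms have even rank and $t$ is odd, so $\mathcal R_Q$ is a nonzero $\mathbb F_q$-subspace.

*Overlaps.* For $Q\ne Q'$, put $U=Q+Q'$. Character orthogonality gives

$$
|\langle Q|Q'\rangle|^2=\frac1d\sum_{u\in\mathcal R_U}(-1)^{\mathrm{tr}\,U(u)} .
$$

If $B_U\ne0$, its rank is at least two, and the right side is at most $q^{-2}$. If $B_U=0$, then $U=\sum_ic_ix_i^2$. In that case $\mathrm{tr}\,U(u)=\mathrm{tr}\sum_i\sqrt{c_i}\,u_i$ is a nonzero linear function, and the sum vanishes. The family is thus $q^{-2}$-incoherent, and the $d$ states with a given polar form make up an orthonormal basis.

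*Protocol.* Choose an alternating form uniformly at random, and measure in the corresponding basis. This takes a diagonal circuit of $Z$ and controlled-$Z$ gates, followed by Hadamards and a computational basis measurement. Given the outcome $Q$ and a target $Q_0$, put $U=Q+Q_0$. We *accept* if $\mathrm{tr}\,U$ vanishes on $\mathcal R_U$. Since $\mathrm{tr}\,U$ is additive on $\mathcal R_U$, this can be checked by linear algebra.

*Acceptance probability.* The diagonal unitary with entries $(-1)^{\mathrm{tr}\,Q_0(x)}$ permutes the measurement bases, so we may assume that $Q_0=0$. Fix a basis, with radical $\mathcal R$. For $u\in\mathcal R$, the shift $X^u:|x\rangle\mapsto|x+u\rangle$ acts on its elements as

$$
X^u|Q\rangle=(-1)^{\mathrm{tr}\,Q(u)}|Q\rangle .
$$

The accepted outcomes therefore span the common $+1$ eigenspace of these shifts. That eigenspace is also spanned by the vectors

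$$
|\chi_v\rangle=d^{-1/2}\sum_x(-1)^{\mathrm{tr}(v\cdot x)}|x\rangle,\qquad v\in\mathcal R^\perp .
$$

The law of $\mathcal R$ is invariant under $\mathrm{GL}_t(\mathbb F_q)$. Hence every nonzero $v$ lies in $\mathcal R^\perp$ with the same probability,

$$
s=\frac{\mathbb E|\mathcal R^\perp|-1}{d-1}\le\frac{d/q-1}{d-1}\le\frac1q .
$$

The vector $|\chi_0\rangle$ is the target. The averaged acceptance operator is thus $\Pi_\varphi+s(\mathbb 1-\Pi_\varphi)$, and we accept with probability $s+(1-s)F$. The estimator $(\mathbf 1_{\rm accept}-s)/(1-s)$ is unbiased, with variance

$$
(1-F)\Big(F+\frac{s}{1-s}\Big)\le(1-F)\Big(F+\frac1{q-1}\Big).\qquad∎
$$
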